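# Finite-Sample Training of Transformer DDPMs without a Warm Start: A Birthday Law for Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of a one-layer attention denoiser on a mixture of $M$ Gaussians shows that gradient descent reaches the empirical oracle denoising risk, provided that one prototype starts near each empirical mode mean. We remove this warm start and allow any number $K$ of prototypes. From a small, data-independent Gaussian initialization, gradient descent on the same finite-sample loss assigns the modes to prototypes independently and uniformly at random. Modes of comparable size that share a prototype stay merged for exponentially many iterations. Consequently, $K\asymp M^2$ is the threshold for recovering every mode, and $K\asymp M/\varepsilon$ is the threshold for excess risk $\varepsilon$ per coordinate. We also prove that single-example stochastic gradient descent, from a larger random initialization, avoids all collisions and succeeds with $K=M$. For both algorithms we find the leading constant of the generalization gap.

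## 1 Introduction

Diffusion models (Ho et al., 2020) generate data with a denoiser fitted to a finite training set. What the denoiser retains from that set depends on a nonconvex training process. Gaussian mixtures are a natural test case, because their optimal denoiser is an attention layer whose keys and values are given by the mode means.

Anonymous (2026) studies this layer with learnable prototypes and inverse variances. Theorem 1 of that paper states that gradient descent (GD) brings the training loss within $O(d\varepsilon)$ of the empirical oracle denoising risk (EODR), with a generalization gap of order $dM/N$. Its Assumption 1 places one prototype within $r_0\sqrt d$ of each empirical mode mean, where $r_0<\sqrt2/2$. The modes are therefore found before training starts. That paper also leaves open the case of unequal numbers of prototypes and modes. We ask:

*Can training on the finite-sample DDPM loss find the modes by itself, and how many prototypes does it need?*

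| Work | Modes | Objective | Initialization | Prototypes |
|---|---|---|---|---|
| Shah et al. (2023) | $2$ / $M$ | DDPM | random / warm | $2$ / $M$ |
| Zhou et al. (2025) | $M$ | likelihood | random data points | $\gtrsim M\log M$ |
| Tyurin (2026) | $M$ | reverse Fisher | data-independent | $\gg M$ |
| Wu & Cao (2026) | $1$ | finite-sample denoising | data-independent | $\exp(d^{\Theta(1)})$ |
| Anonymous (2026) | $M$ | finite-sample DDPM | warm | $M$ |
| **Theorem 1 (GD)** | $M$ | finite-sample DDPM | data-independent | any $K$, with matching thresholds |
| **Theorem 2 (SGD)** | $M$ | finite-sample DDPM | data-independent | any $K\ge M$ |

Table 1: Training guarantees for Gaussian mixture models and softmax denoisers.

### 1.1 Main Contributions

1. **Convergence without a warm start.** We determine where GD goes from random initialization. With $K\gtrsim M^2$ it reaches the EODR, even with one sample per mode. We also compute the constant in the generalization gap.
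2. **Necessary and sufficient over-parameterization.** The assignment of modes to prototypes has the law of $M$ balls thrown into $K$ bins. For $K=M$, a fraction about $1/e$ of the prototypes is never used, and the excess risk is of order $d$. The warm start thus cannot simply be deleted from the earlier theorem.
3. **Exact parameterization with stochastic gradients.** When examples arrive one at a time, each new mode takes an unused prototype. This gives convergence with $K=M$ once $d\gtrsim M^2$, up to logarithms.

### 1.2 Related Works

**Gradient-based learning of mixtures.** Shah et al. (2023) treat random initialization for two components and require a warm start for more. Zhang et al. (2025) fit a single Gaussian by over-parameterized score matching. Zhou et al. (2025) prove global convergence of over-parameterized gradient EM. Tyurin (2026) does so for the reverse Fisher divergence, whose gradient uses the true score. The last two works allow more general means than we do, but concern other objectives. Jin et al. (2016) construct mixtures on which randomly initialized EM fails, and Qian et al. (2020) describe local minima of $k$-means that merge clusters. We obtain the probability law of the mergers that DDPM training produces.

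**Training dynamics of softmax denoisers.** Li et al. (2026) analyze self-attention on multi-token mixtures under the population loss. Buchanan et al. (2025) compare the losses of memorizing and generalizing mixture denoisers. The closest dynamical analysis is that of Wu & Cao (2026), where a very wide softmax network first learns one Gaussian and then specializes to individual samples. Like them, we use a linearized phase, anti-concentration, and a winner-take-all phase.

**Selection by the initialization.** The idea that initial correlations decide which unit learns a feature appears in Allen-Zhu & Li (2023). In Şimşek et al. (2024) each neuron selects a target, which gives a coupon-collector bound. Here each target selects a prototype, which gives a birthday bound. The recruitment of unused units by new inputs is a classical idea of adaptive resonance theory (Carpenter et al., 1991). The last phase of our stochastic analysis resembles streaming $k$-means (Raghunathan et al., 2017).

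## 2 Problem Formulation

**Data distribution.** The population is the uniform mixture of $\mathcal N(\mu_m,\rho^2I_d)$, $m\in[M]$, where $\langle\mu_m,\mu_{m'}\rangle=d\,\mathbb 1\{m=m'\}$. The training samples are $x_n=\mu_{Y_n}+\rho\xi_n$, $n\in[N]$, with independent standard Gaussian $\xi_n$. We condition on the labels and assume that mode $m$ has $N_m\ge1$ samples, with empirical mean $\bar\mu_m$. Put
$$\pi_m=\frac{N_m}N,\qquad \Upsilon=\frac1M\sum_m\frac1{N_m},\qquad \hat\rho_N^2=\frac1{Nd}\sum_n\|x_n-\bar\mu_{Y_n}\|^2.$$
The subscripts $\min$ and $\max$ denote extremes over the modes.

**Learning model.** We use the denoiser of Anonymous (2026) with $K$ prototypes. Its parameters are $\Theta=(\lambda_1,\dots,\lambda_T,z_1,\dots,z_K)$. For a noise schedule $\bar\alpha_t$, define
$$\sigma_t^2=\frac{1-\bar\alpha_t}{\bar\alpha_t},\quad v_t=(1-\bar\alpha_t)\lambda_t,\quad \beta_t=\frac{v_t}{\sigma_t^2},\quad F(y,z)=\langle y,z\rangle-\tfrac12\|z\|^2.$$
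On the input $\sqrt{\bar\alpha_t}\,y$, the model returns
$$f_t(y)=y+v_t(g-y),\qquad g=\sum_kw_kz_k,\qquad w=\operatorname{softmax}\big((\beta_tF(y,z_k))_{k}\big).\tag{1}$$

**Training objective and algorithm.** Draw independent $u_{n,t}\sim\mathcal N(0,I_d)$ once. For $i=(n,t)$, let $y_i=x_n+\sigma_tu_i$. The training loss is
$$L(\Theta)=\frac1{2NT}\sum_{i=(n,t)}\|f_t(y_i)-x_n\|^2.\tag{2}$$
GD updates all $z_k$ and $\lambda_t$ simultaneously, with step sizes $\eta_z$ and $\eta_\lambda=hT/d$. Here $h$ is a fixed positive constant with $2h(1+\rho^2+\max_t\sigma_t^2)\le1$. We initialize $z_k^{(0)}\sim\mathcal N(0,a^2I_d/d)$, independently of each other and of the data.

**Generalization.** The population risk $\bar L$ is the expectation of (2) over fresh samples and noise. Define
$$\mathcal R(r)=\frac d{2T}\sum_t\frac{r\sigma_t^2}{r+\sigma_t^2},\qquad v_t[r]=\frac{\sigma_t^2}{r+\sigma_t^2}.$$
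The oracle risk $\mathcal R(\rho^2)$ is the least risk attainable when the label is known, so $\bar L\ge\mathcal R(\rho^2)$. The EODR is $\mathcal R(\hat\rho_N^2)$. We write $\hat v_t=v_t[\hat\rho_N^2]$ and $\hat V=T^{-1}\sum_t\hat v_t^2$.

**Conventions.** We fix $\rho>0$ and a compact subinterval of $(0,1)$ containing all $\bar\alpha_t$. Constants depend only on these and on $h$. The constants $C_0,C_1$ are sufficiently large. We take $\delta\in(0,1/3)$ and any $\ell\ge\log(NTKd/\delta)$, and put
$$\omega=\sqrt{\ell/d},\qquad\varsigma=M/(NT)+\omega.$$

## 3 Main Theoretical Results

Section 3.1 describes GD from random initialization, Section 3.2 derives the number of prototypes it needs, and Section 3.3 treats stochastic gradients.

**Definition 1.** For an assignment $\kappa:[M]\to[K]$, call a prototype *used* if it lies in the image of $\kappa$, and let $J$ be the number of used prototypes. For used $k$, let $n_k$ and $\bar x_k$ be the number and mean of the samples with $\kappa(Y_n)=k$. Put
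$$\hat\rho_\kappa^2=\frac1{Nd}\sum_n\|x_n-\bar x_{\kappa(Y_n)}\|^2.$$
Call $\kappa$ *balanced* if $\kappa(m)=\kappa(m')$ implies $N_m\le\frac32N_{m'}$.

An injective assignment is always balanced and has $\hat\rho_\kappa=\hat\rho_N$.

### 3.1 Finite-Sample Training and Generalization from Random Initialization

**Theorem 1.** *Let $K\ge1$, $|\lambda_t^{(0)}|\le1$, and $P=C_0K\ell/(\delta\pi_{\min})$. Suppose that $a,\gamma,\eta>0$ and*

- *(i) $TN_{\min}\ge C_0$;*
- *(ii) $a+(\gamma+d^{-1/2})/a\le P^{-C_1}$;*
- *(iii) $\eta_z=\gamma/d$ for the first $S_0=\lceil P^3/\gamma\rceil$ iterations, and $\eta_z=\eta$ afterwards.*

*There is a random assignment $\kappa$, uniform on $[K]^M$ and independent of the training data, for which the following holds with probability at least $1-\delta$.*

*Suppose that $\kappa$ is balanced and $\eta\le N/(4\max_kn_k)$. Consider any iteration $s$ with $0\le\tau:=\eta(s-S_0)\le e^{cd/M}$, and put $r_s=e^{-c\pi_{\min}\tau}+e^{-\sqrt d}$.*

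*(a) Used prototypes satisfy $\|z_k-\bar x_k\|^2\le Cd\,(1/(Tn_k)+\omega+r_s)$. All others have norm at most $2$.*

*(b) The training loss satisfies*
$$-Cd(\varsigma+r_s)\le L-\mathcal R(\hat\rho_\kappa^2)\le Cd(\omega+r_s).$$

*(c) If $N_{\min}\ge4\rho^2$, then $\bar L\ge\mathcal R(\rho^2+1-J/M)-Cdr_s$. If $\kappa$ is also injective, then*
$$\bar L-L=(1+O(\varsigma))\frac d2\Big(\frac MN+\Upsilon\Big)\Big(\rho^2\hat V+\frac{\sum_t\sigma_t^2\hat v_t^2(1-\hat v_t)^2}{T^2\hat V}\Big)+O\Big(\sqrt{\frac{d\ell}N}+dr_s\Big).\tag{3}$$

**Data dimension and initialization.** Condition (ii) holds with $a=P^{-C_1}/3$ and $\gamma=a^2$ as soon as $d\ge a^{-4}$. It also holds with $a=d^{-1/4}$ and $\gamma=d^{-1/2}$ for the same $d$. For fixed $K$, $\delta$ and $\pi_{\min}$, it allows $N$ up to $\exp(d^c)$, whereas the earlier theorem requires $N\lesssim dM^2$.

**Number of iterations.** Every $\eta\le1/4$ is allowed, including the unchanged step $\gamma/d$. With the first choice of $a$ and $\gamma$ above, $S_0=P^{O(1)}$ is polylogarithmic in $d$. Convergence after $S_0$ is linear.

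**Generalization gap.** For comparable mode sizes, the main term of (3) has order $dM/N$. It dominates the fluctuation when $d\gg N\ell/M^2$. Its second summand arises because the noise in (2) is fixed, so each prototype also fits an average of that noise. This displacement is absent from Proposition 1 of Anonymous (2026).

**Corollary 1.** *Assume (i)–(iii), $\eta\le1/4$, $K\ge M^2/\delta$ and $d\ge\ell/\varepsilon^2$, where $\varepsilon\in(0,1/2)$. With probability at least $1-2\delta$, each mode receives its own prototype, and*
$$L\le\mathcal R(\hat\rho_N^2)+O(d\varepsilon)$$
*after $S_0+O(\log(1/\varepsilon)/(\eta\pi_{\min}))$ iterations. If $N_{\min}\ge4\rho^2$, then (3) holds as well.*

### 3.2 Prototype Complexity: The Birthday Law

We now assume $N_{\max}\le\frac32N_{\min}$ and $N_{\min}\ge4\rho^2$. For i.i.d. labels, the Chernoff bound gives both with probability $1-\delta$ once $N\ge CM\log(M/\delta)$. Every assignment is then balanced.

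**Corollary 2.** *Under these assumptions and those of Theorem 1, put $X=1-J/M$ and $E=M/N+\omega+r_s$. On the event of Theorem 1, both*
$$\frac{L-\mathcal R(\hat\rho_N^2)}d\qquad\text{and}\qquad\frac{\bar L-\mathcal R(\rho^2)}d$$
*lie between $cX-CE$ and $C(X+E)$. Moreover:*

1. *$\Pr(X=0)=\prod_{j=1}^{M-1}(1-j/K)$. As $M\to\infty$ with $K/M^2\to b\in(0,\infty)$, this tends to $e^{-1/(2b)}$.*
2. *If $K\ge M/(\varepsilon\delta)$, then $\Pr(X\le\varepsilon)\ge1-\delta$.*
3. *If $\varepsilon\le1/8$ and $K\le(M-1)/(8\varepsilon)$, then $\Pr(X\ge\varepsilon)\ge1-4/(\varepsilon M)$.*
4. *If $K=M\to\infty$, then $X\to1/e$ in probability.*

Thus $K\asymp M/\varepsilon$ is necessary and sufficient when $\varepsilon$ is large compared with $E+1/M$. The obstruction comes from the dynamics, since $M$ prototypes already represent the Bayes denoiser.

### 3.3 Avoiding Collisions: Sequential Recruitment

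Collisions occur because the modes choose their prototypes simultaneously. Consider instead the stochastic training scheme of Ho et al. (2020) with batch size one. Step $s$ draws independent uniform $n_s\in[N]$ and $t_s\in[T]$, and fresh Gaussian noise $u_s$. It then takes a gradient step on
$$\tfrac12\|f_{t_s}(x_{n_s}+\sigma_{t_s}u_s)-x_{n_s}\|^2,$$
with step size $\eta_s$ for the prototypes and $\eta_s/d$ for $\lambda$.

**Theorem 2.** *Let $K\ge M$, $T\ge1$ and $\lambda_t^{(0)}=1$. Suppose that*
$$\frac{C_0M\ell^{3/2}}\delta\le a\le\frac{\eta_0\sqrt d}{C_0},\qquad0<\varepsilon\le\eta_0\ell\le\frac1{C_0}.$$
*Use step size $\eta_0$ for the first $S_1=\lceil2\ell/\pi_{\min}\rceil$ steps and $\varepsilon/\ell$ afterwards. Stop at a time $S$ with $C_0\ell^2(T+1/\pi_{\min})/\varepsilon\le S\le e^\ell$. With probability at least $1-\delta$:*

*(a) For some injective $\kappa$ and all $m,t$, $\ \|z_{\kappa(m)}-\bar\mu_m\|^2\le Cd\varepsilon$ and $|v_t-\hat v_t|^2\le C\varepsilon$.*

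*(b) $|L-\mathcal R(\hat\rho_N^2)|\le C(d\varepsilon+\sqrt{d\ell/N})$ and $0\le\bar L-\mathcal R(\rho^2)\le Cd(\varepsilon+\Upsilon)$.*

*(c) If $N_{\min}\ge4\rho^2$ and $\varepsilon N_{\max}\le1$, then*
$$\bar L-L=\Big(1+O\big(\omega+\sqrt{\varepsilon N_{\max}}\big)\Big)\frac{d\rho^2\hat V}2\Big(\frac MN+\Upsilon\Big)+O\big(\sqrt{d\ell/N}\big).$$

Admissible $a$ and $\eta_0$ exist whenever $d\ge C_0^6M^2\ell^5/\delta^2$.

### 3.4 Proof Idea, Technical Novelty, and Limitations

**Proof idea of Theorems 1 and 2.** While the prototypes are small, the attention logits of different modes evolve almost independently under GD. Within one mode, the linearized update is a positive matrix. Its Perron direction makes all noisy examples of that mode prefer the same prototype. The nonlinear update then preserves and increases this preference. Once attention is concentrated, the loss is nearly quadratic in each parameter block, and we prove a joint contraction.

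Under SGD, a single update moves a prototype far enough that the term $-\|z\|^2/2$ excludes it for every other mode.

**Technical novelty.** At the value that $v$ first approaches, a negative self-interaction caused by the fixed noise cancels exactly, and all remaining interactions within a mode are positive. This lets us follow the finite-sample dynamics even for modes with very few samples. It also identifies the winners as maximizers of independent Gaussian variables.

**Limitations.** We retain orthogonal means and bounded noise levels. The exponent $C_1$ is not optimized, so the dependence of Theorem 1 on $M$ is worse than under a warm start. Its lower bounds concern the stated initialization, step sizes and exponential horizon, and it does not cover collisions between modes of very different sizes. The two theorems use different initialization scales.

## 4 Conclusion

An attention denoiser can find the modes of an orthogonal Gaussian mixture from a data-independent start. Full-batch training from small initialization follows the birthday law and needs over-parameterization. Single-example training from a larger initialization needs none. Correlated means and intermediate batch sizes remain open.

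---

Appendix A gives notation and states the lemmas. Appendix B deduces the main results, and Appendix C proves the lemmas. The standard concentration inequalities we use are in Boucheron et al. (2013).

## A Preliminaries

The constants $c,C$ never depend on $C_0$ or $C_1$. Set
$$v_-=\tfrac12\min_tv_t[9(1+\rho^2)],\qquad\mathcal V=[v_-,2]^T,\qquad V=\frac1T\sum_tv_t^2.$$
Completing the square gives
$$Q(v,r):=\frac d{2T}\sum_t\big[(1-v_t)^2\sigma_t^2+v_t^2r\big]=\mathcal R(r)+\frac d{2T}\sum_t(r+\sigma_t^2)(v_t-v_t[r])^2.\tag{4}$$

For one example $y=x+\sigma u$, let $\mathbf r=\sigma u+v(g-y)$ be the residual and $l=\|\mathbf r\|^2/2$ the loss. Then
$$\begin{aligned}\nabla_{z_k}l&=vw_k\big[\mathbf r+\beta\langle\mathbf r,z_k-g\rangle(y-z_k)\big],\\ \partial_vl&=\Big\langle\mathbf r,\ g-y+\beta\sum_kw_kF(y,z_k)(z_k-g)\Big\rangle.\end{aligned}\tag{5}$$
In the variable $v_t$, GD reads $v_t\leftarrow v_t-h_t(T/d)\partial_{v_t}L$, where $h_t=h(1-\bar\alpha_t)^2$.

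**Lemma 1.** *In either theorem, the following hold with probability at least $1-\delta/4$.*

1. *Any $b,b'$ in the list of all $\mu_m,\xi_n,u_{n,t}$ and SGD noises satisfy $\langle b,b'\rangle=d\,\mathbb 1\{b=b'\}+O(d\omega)$. The same holds within the list of normalized mode averages $\sqrt{N_m}\,\bar\xi_m$ and $\sqrt{N_m}\,\bar u_{m,t}$.*
2. *For each $t$, the averages over $n$ of $\|\xi_n\|^2-d$, $\|u_{n,t}\|^2-d$ and $\langle\xi_n,u_{n,t}\rangle$ are $O(\sqrt{d\ell/N})$. So is $d\hat\rho_N^2-d\rho^2(1-M/N)$.*
3. *$\langle z_j^{(0)},z_k^{(0)}\rangle=a^2(\mathbb 1\{j=k\}+O(\omega))$, and $\langle b,z_k^{(0)}\rangle=O(a\sqrt\ell)$ for every $b$ in the first list.*

This follows from Gaussian and Bernstein tail bounds, the law $Nd\hat\rho_N^2/\rho^2\sim\chi^2_{d(N-M)}$, and a union bound over $e^{O(\ell)}$ events. We work on this event throughout. For combinations of the first list whose coefficients have bounded $\ell^1$ norm, inner products can then be computed as if the list were orthogonal, with error $O(d\omega)$.

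We say that $y$ has *margin $\Delta$ for $k$* if $F(y,z_k)\ge F(y,z_j)+\Delta$ for all $j\ne k$.

**Lemma 2.** *Let $v\in\mathcal V$ and $\max_j\|z_j\|\le C\sqrt d$.*

*(a) Suppose $\|x\|,\|y\|\le C\sqrt d$ and $y$ has margin $\Delta\ge0$ for $k$. Replacing $g$ by $z_k$ in $l$ changes $l$, each $\nabla_{z_j}l$, and $\partial_vl$ by $O(d^2Ke^{-c\Delta})$.*

*(b) The population risk conditional on mode $m$ is $O(d)$. If $\mu_m$ has margin $\Delta\ge0$ for $k$, it equals $Q(v,\rho^2+\|\mu_m-z_k\|^2/d)+O(dKe^{-c\Delta^2/d})$.*

**The early phase of GD.** Let $v^\circ=v[1+\rho^2]$ and $\beta_t^\circ=v_t^\circ/\sigma_t^2$. For $i=(n,t)$, put
$$q_i=v_t^\circ y_i-\sigma_tu_i,\quad A_{ik}=\langle y_i,z_k\rangle,\quad B_{ik}=\langle q_i,z_k\rangle,\quad w_i^\circ=\operatorname{softmax}(\beta_t^\circ A_{i\cdot}),$$
$$\bar B_i=\sum_kw_{ik}^\circ B_{ik},\qquad\varphi_{ik}=v_t^\circ\beta_t^\circ w_{ik}^\circ(B_{ik}-\bar B_i),\qquad\psi_{ik}=v_t^\circ w_{ik}^\circ.$$
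Let $I_m=\{(n,t):Y_n=m\}$ and $\mathcal B_m=\{y_i,q_i:i\in I_m\}$. For $b,b'\in\mathcal B_m$ we have $\langle b,b'\rangle/d=\Gamma(b,b')+O(\omega)$. Here, for $i=(n,t)$, $j=(n',t')$ and $\chi_{ij}=1+\rho^2\mathbb 1\{n=n'\}$,
$$\begin{aligned}\Gamma(y_i,y_j)&=\chi_{ij}+\sigma_t^2\mathbb 1\{i=j\},\\ \Gamma(q_i,q_j)&=v_t^\circ v_{t'}^\circ\chi_{ij}+(1-v_t^\circ)^2\sigma_t^2\mathbb 1\{i=j\},\\ \Gamma(y_i,q_j)&=v_{t'}^\circ\chi_{ij}-(1-v_t^\circ)\sigma_t^2\mathbb 1\{i=j\},\end{aligned}$$
and $\Gamma$ is symmetric. By the choice of $v^\circ$,
$$\Gamma(y_i,q_i)=0,\quad\text{and every other pair has }\Gamma\in[c,C].\tag{6}$$

**Lemma 3.** *Under the conditions of Theorem 1, for $s\le S_0$ we have $\|z_k\|\le3a$ and $\|v-v^\circ\|_\infty\le2(1-c)^s+CP^4\omega$. For $s<S_0$ and $b\in\mathcal B_m$,*
$$\langle b,z_k^{(s+1)}-z_k^{(s)}\rangle=\frac\gamma{NT}\sum_{i\in I_m}\big[\varphi_{ik}\Gamma(b,y_i)+\psi_{ik}\Gamma(b,q_i)\big]+O(e_s),\tag{7}$$
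*where $e_s\ge0$ and $\sum_{s<S_0}e_s\le aP^{17-C_1}$.*

**Lemma 4.** *Under the conditions of Theorem 1, there is a uniform assignment $\kappa$, independent of the data, such that outside a further event of probability $\delta/2$,*
$$\langle y_i,z_{\kappa(m)}^{(S_0)}-z_k^{(S_0)}\rangle\ge P^2\qquad\text{for all }m,\ i\in I_m,\ k\ne\kappa(m).$$

**The late phase of GD.** Let $L^\kappa$ be (2) with $g$ replaced by $z_{\kappa(Y_n)}$. For used $k$, let $\tilde u_{k,t}$ be the mean of $u_{n,t}$ over the samples assigned to $k$. Define
$$\zeta_k(\vartheta)=\bar x_k-\frac1T\sum_t\vartheta_t\tilde u_{k,t},\qquad\vartheta_t(v)=\frac{\sigma_tv_t(1-v_t)}V.$$
Direct differentiation gives
$$\nabla_{z_k}L^\kappa=\frac{n_k}NV\big(z_k-\zeta_k(\vartheta(v))\big).\tag{8}$$

**Lemma 5.** *Work on the event of Lemma 4, with $\kappa,\eta,s$ as in Theorem 1. Subject to $v\in\mathcal V$, the function $L^\kappa$ has a minimizer $(z^*,v^*)$ with $z_k^*=\zeta_k(\vartheta(v^*))$ and $\|v^*-v[\hat\rho_\kappa^2]\|_\infty\le C\varsigma$. At iteration $s$, we have $v\in\mathcal V$, unused prototypes have norm at most $2$, and*
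$$\|v-v^*\|_\infty+\max_{k\text{ used}}\frac{\|z_k-z_k^*\|}{\sqrt d}+\frac{|L-L^\kappa(z^*,v^*)|}d\le Cr_s.$$
*If $N_{\min}\ge4\rho^2$ and $\tau\ge C/\pi_{\min}$, then each $\mu_m$ has margin $cd/M$ for $\kappa(m)$.*

The last two lemmas are used for SGD.

**Lemma 6.** *Let $y\sim\mathcal N(\mu,\sigma^2I)$ with $\sigma\ge c$. Fix at most $K$ vectors with $\|z_k\|\ge a/2$ and $\langle z_j,z_k\rangle\le\|z_k\|^2/2$ for $j\ne k$. Then $y$ has margin $\Delta>0$ for some $k$ with probability at least $1-C\Delta\sqrt\ell/a-Ke^{-2\ell}$.*

**Lemma 7.** *Let $X_0=0$ and $X_{s+1}=(1-\alpha_s)X_s+\alpha_s\chi_s$ be an adapted process in a Euclidean space. Suppose that, for some $p>0$ and deterministic $\eta_s\le\bar\eta$,*
$$\|\chi_s\|\le C,\quad\mathbb E[\chi_s\mid\text{past},\alpha_s]=0,\quad0\le\alpha_s\le C\eta_s\le1,\quad cp\eta_s\le\mathbb E[\alpha_s\mid\text{past}]\le Cp\eta_s.$$
*Then $\Pr(\|X_s\|^2>C'\bar\eta\ell)\le C'e^{-5\ell}$ for each $s$, where $C'$ depends only on $c,C$.*

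## B Proof of Main Theorems

### B.1 Proof of Theorem 1

Take $\kappa$ from Lemma 4. Lemma 1 gives $\|z_k^*-\bar x_k\|^2\le Cd(1/(Tn_k)+\omega)$, so (a) follows from Lemma 5.

Lemma 1 also gives $L^\kappa(\bar x,v)=Q(v,\hat\rho_\kappa^2)+O(d\omega)$ uniformly on $\mathcal V$. Since $v[\hat\rho_\kappa^2]\in\mathcal V$, minimality yields $L^\kappa(z^*,v^*)\le\mathcal R(\hat\rho_\kappa^2)+Cd\omega$. Conversely, by (8) and (4),
$$L^\kappa(z^*,v^*)=L^\kappa(\bar x,v^*)-\frac{V^*}2\sum_k\frac{n_k}N\|z_k^*-\bar x_k\|^2\ge\mathcal R(\hat\rho_\kappa^2)-Cd\varsigma.$$
This proves (b).

Part (c) is trivial for $\tau\le C/\pi_{\min}$, because then $r_s\ge c$ and both risks are $O(d)$. For larger $\tau$, Lemmas 2(b) and 5 give
$$\bar L=Q\Big(v^*,\ \rho^2+\frac1{Md}\sum_m\|\mu_m-z_{\kappa(m)}^*\|^2\Big)+O(dr_s).\tag{9}$$
By orthogonality, the squared distances from any point to $j$ of the means sum to at least $(j-1)d$. Together with (4), this proves the lower bound.

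Now let $\kappa$ be injective. At $z_{\kappa(m)}=\mu_m$ and $v=v^*$, Lemma 1(2) gives $L^\kappa=Q(v^*,\rho^2)+O(\sqrt{d\ell/N})$. Expanding this quadratic around $z^*$ and using (9),
$$\bar L-L=\frac{V^*}2\sum_m\Big(\pi_m+\frac1M\Big)\|z_{\kappa(m)}^*-\mu_m\|^2+O\big(\sqrt{d\ell/N}+dr_s\big).$$
The second list in Lemma 1(1) gives
$$\|z_{\kappa(m)}^*-\mu_m\|^2=\frac d{N_m}\Big(\rho^2+\frac{\|\vartheta(v^*)\|_2^2}{T^2}+O(\omega)\Big).$$
Substituting $v^*=\hat v+O(\varsigma)$ proves (3). ∎

### B.2 Proof of Corollaries 1 and 2

A uniform assignment fails to be injective with probability at most $M^2/(2K)$. Corollary 1 therefore follows from Theorem 1.

For Corollary 2, Lemma 1 gives
$$\hat\rho_\kappa^2-\hat\rho_N^2=\sum_m\pi_m\Big(1-\frac{N_m}{n_{\kappa(m)}}\Big)+\frac{\rho^2(M-J)}N+O(\omega).$$
With comparable mode sizes, the right side is $\Theta(X)+O(\omega)$. Since $\mathcal R'\asymp d$ on bounded subsets of $[0,\infty)$, Theorem 1(b) gives the training bounds. Theorem 1(c) gives the population lower bound.

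For the population upper bound, use (9). At most $2(M-J)$ modes share a prototype, and each contributes $O(d)$ to the sum. Every other mode contributes $O(d/N_m)$. Finally, $v^*=v[\rho^2]+O(X+M/N+\omega)$, so (4) gives the bound.

Claim 1 is the birthday formula. For the other claims, put $D=M-J$. Then
$$\mathbb ED=\sum_{j=0}^{M-1}\big(1-(1-1/K)^j\big),\qquad\frac M4\min\Big\{1,\frac{M-1}K\Big\}\le\mathbb ED\le\frac{M^2}{2K}.$$
Deleting one mode lowers $D$ by one if that mode shares its prototype, and otherwise leaves $D$ unchanged. At most $2D$ modes share, so the Efron–Stein inequality gives $\operatorname{Var}D\le2\,\mathbb ED$. Markov's inequality gives Claim 2, and Chebyshev's inequality gives Claims 3 and 4. ∎

### B.3 Proof of Theorem 2

Choose a constant $C_*$ such that a margin of $C_*\ell$ makes the errors in Lemma 2(a) at most $e^{-5\ell}$.

**Step 1: the assignment.** Every mode is drawn before time $S_1$, except with probability $Me^{-2\ell}$. When mode $m$ first appears, with input $y$, let it claim the unclaimed index $\kappa(m)$ that maximizes $F(y,z_k^{(0)})$. Such an index exists because $K\ge M$.

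Condition on the initialization, the index sequence $(n_s,t_s)$, and the inputs at earlier first appearances. The unclaimed set is then fixed, and $y\sim\mathcal N(\mu_m,(\rho^2+\sigma_t^2)I)$. By Lemma 6 and the lower bound on $a$, all $M$ choices have margin $2C_*\ell$ among the unclaimed initial vectors, except with probability $\delta/4$.

**Step 2: SGD follows the assignment.** We prove by induction that $v\in\mathcal V$ and that each input of mode $m$ has margin $C_*\ell$ for $\kappa(m)$. While this holds, a step on mode $m$ acts, up to the error in Lemma 2(a), only on $v_t$ and on
$$z_{\kappa(m)}\leftarrow(1-\alpha)z_{\kappa(m)}+\alpha\zeta_s,\qquad\alpha=\eta_sv_t^2,\qquad\zeta_s=x_{n_s}-\frac{1-v_t}{v_t}\sigma_tu_s,$$
where $t=t_s$. The errors sum to at most $1/d$. Hence unclaimed prototypes stay within $1/d$ of their initial values. Claimed ones satisfy
$$z_{\kappa(m)}=(1-p_m)z_{\kappa(m)}^{(0)}+p_m\bar\zeta_m+O(1/d),$$
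where $c\eta_0\le p_m\le1$ and $\bar\zeta_m$ is a convex combination of earlier targets $\zeta_s$ of mode $m$.

Given the dataset, the past, the mode and $t_s$, the target has mean $\bar\mu_m$. Lemma 7 therefore gives, at all times up to $S$,
$$p_m^2\|\bar\zeta_m-\bar\mu_m\|^2\le Cd\eta_0\ell\le Cd/C_0.\tag{10}$$
Whenever we apply that lemma, we replace $u_s$ by $u_s\mathbb 1\{\|u_s\|\le2\sqrt d\}$. If the induction ever fails, we continue the auxiliary process with $\chi_s=0$ and $v_t=1$. These adapted modifications change nothing before the first failure on the event of Lemma 1.

By Lemma 1(3), a new input $y$ has $F(y,z_k)=O(a^2)$ for unclaimed $k$. For a claimed prototype,
$$F(y,z_{\kappa(m)})=p_m\langle y,\bar\zeta_m\rangle-\tfrac12p_m^2\|\bar\zeta_m\|^2+O(a^2).\tag{11}$$

Suppose $y$ belongs to a mode other than $m$. Then $\langle y,\bar\zeta_m\rangle=O(d\omega)$ and $\|\bar\zeta_m\|^2\ge d(1-C\omega)$. Since $p_m\ge cC_0a/\sqrt d$, the value (11) is at most $-cC_0^2a^2$.

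Suppose $y$ belongs to mode $m$. Then (11) is at least $p_md/4-Ca^2\ge cC_0^2a^2$. For $p_m$ below a small constant, this follows from $\langle y,\bar\zeta_m\rangle\ge d(1-C\omega)$ and $\|\bar\zeta_m\|^2\le Cd$. For larger $p_m$, it follows from (10) and $F(y,\bar\mu_m)\ge d/2-Cd\omega$. Together with Step 1, these bounds give the margin at both first and later appearances.

With $z=z_{\kappa(Y_{n_s})}$, the update of $v_t$ is
$$v_t\leftarrow v_t-\eta_s(1-\bar\alpha_t)^2\,\Xi+O(\eta_se^{-5\ell}),\qquad\Xi=\frac{v_t\|y-z\|^2-\sigma_t\langle u_s,y-z\rangle}d.$$
Put $U=\|x_{n_s}-z\|^2/d$. By (10), $U\le9(1+\rho^2)$, and by Lemma 1, $\Xi=(\sigma_t^2+U)(v_t-v_t[U])+O(\omega)$. The update is thus a convex combination of $v_t$ and a point of $[v_-,2]$. This closes the induction.

**Step 3: accuracy.** By Chernoff bounds, each mode appears at least $c\pi_{\min}S$ times in $[S_1,S/2]$, and each $t$ at least $cS/T$ times in $[S/2,S]$. The corresponding products of factors $1-\alpha$ are at most $e^{-\ell}\le\varepsilon$.

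Restart the prototype recursion at $S_1$ and apply Lemma 7 with $\bar\eta=\varepsilon/\ell$. This gives $\|z_{\kappa(m)}-\bar\mu_m\|^2\le Cd\varepsilon$ throughout $[S/2,S]$. On that interval,
$$\mathbb E[\Xi\mid\text{past},t_s=t]=(\sigma_t^2+\hat\rho_N^2)(v_t-\hat v_t)+O(\varepsilon),$$
where the error includes the $O(e^{-cd})$ effect of truncation. Apply Lemma 7 to the centered part of $\Xi$, with $\alpha_s=\eta_s(1-\bar\alpha_t)^2(\sigma_t^2+\hat\rho_N^2)\mathbb 1\{t_s=t\}$. This gives $|v_t-\hat v_t|\le C\sqrt\varepsilon$ and proves (a).

**Step 4: the risks.** By (a), each $y_i$ has margin $cd$ for its own prototype. The noises $u_{n,t}$ are independent of the trained parameters and the samples. Lemma 2(a), Lemma 1(2) and a Gaussian tail bound for the cross term give
$$L=Q\Big(v,\ \hat\rho_N^2+\frac1d\sum_m\pi_m\|z_{\kappa(m)}-\bar\mu_m\|^2\Big)+O\big(\sqrt{d\ell/N}\big).\tag{12}$$
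With (4), this proves the first half of (b).

If $N_m\ge4\rho^2$, then $F(\mu_m,\bar\mu_m)=\frac d2(1-\rho^2/N_m)+O(d\omega)$, so $\mu_m$ has margin $cd$ for $\kappa(m)$. By Lemma 2(b), (4) and Lemma 1(2), the risk on this mode exceeds $\mathcal R(\rho^2)$ by at most $Cd(\varepsilon+1/N_m+M/N)$. On any other mode the risk is $O(d)=O(d/N_m)$. Since $\Upsilon\ge M/N$, (b) follows.

For (c), subtracting (12) from the formula of Lemma 2(b) gives
$$\bar L-L=\frac V2\Big[\frac{d\rho^2M}N+\frac1M\sum_m\|z_{\kappa(m)}-\mu_m\|^2+O(d\varepsilon)\Big]+O\big(\sqrt{d\ell/N}\big).$$
Here $V=\hat V+O(\sqrt\varepsilon)$ and $\|z_{\kappa(m)}-\mu_m\|^2=(d\rho^2/N_m)(1+O(\omega+\sqrt{\varepsilon N_m}))$. This proves (c). The exceptional events above have total probability less than $\delta$. ∎

## C Proof of Key Lemmas

### C.1 Proof of Lemma 2

Let $\varrho=Ke^{-c\Delta}$. The margin gives $1-w_k\le\varrho$, and hence
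$$\|g-z_k\|+\sum_jw_j\|z_j-g\|\le C\sqrt d\,\varrho.$$
Substituting this in (5), where $|F|\le Cd$, proves (a).

For (b), $\|g\|\le C\sqrt d$ always holds, which gives the bound $O(d)$. For a fresh input of mode $m$, each difference $F(y,z_k)-F(y,z_j)$ is Gaussian with mean at least $\Delta$ and variance at most $Cd$. So $y$ has margin $\Delta/2$, except with probability $Ke^{-c\Delta^2/d}$. For $K\ge2$ we have $\Delta\le Cd$, and therefore $\mathbb E\|g-z_k\|^2\le CdKe^{-c\Delta^2/d}$. The risk with $g$ replaced by $z_k$ is exactly the stated value of $Q$. The Cauchy–Schwarz inequality finishes the proof. ∎

### C.2 Proof of Lemma 3

Let $Z=(z_k)_k$, $\Lambda=P^4$, and $R_s=(1+d\|Z^{(s)}-Z^{(0)}\|_F^2)^{1/2}$. We prove $R_s\le\Lambda$ by induction. Under this hypothesis, Lemma 1 and (ii) give
$$\|z_k\|\le3a,\qquad|A_{ik}|+|B_{ik}|\le CR_s.$$

**The variance parameters.** By (5), while $v$ is bounded,
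$$\frac Td\partial_{v_t}L=(1+\rho^2+\sigma_t^2)(v_t-v_t^\circ)+O(\Lambda\omega).$$
Iterating gives $\Delta_v:=\|v-v^\circ\|_\infty\le2(1-c)^s+C\Lambda\omega\le3$.

**The prototypes.** Softmax is Lipschitz from $\ell^\infty$ to $\ell^1$ with an absolute constant. Hence $\|w_i-w_i^\circ\|_1\le C(\Lambda\Delta_v+a^2)$. Moreover, $-\mathbf r_i=q_i+(v_t-v_t^\circ)y_i-v_tg_i$, so
$$\langle-\mathbf r_i,z_k-g_i\rangle=B_{ik}-\bar B_i+O\big(\Lambda^2(\Delta_v+a^2)\big).$$
Substituting in (5),
$$z_k^{(s+1)}=z_k^{(s)}+\frac\gamma d\Psi_k+O\Big(\frac{e_s}{\sqrt d}\Big),\qquad\Psi_k=\frac1{NT}\sum_i(\varphi_{ik}y_i+\psi_{ik}q_i),$$
where $e_s=\gamma\Lambda^3((1-c)^s+a^2+\omega)$. Taking the inner product with $b$ gives (7), since the other modes and the errors in $\Gamma$ contribute $O(\gamma\Lambda\omega)$. By (ii),
$$\sum_{s<S_0}e_s\le CP^{15}(\gamma+a^2+\omega)\le aP^{17-C_1}.$$

**Closing the induction.** The entropy of $w_i^\circ$ is at most $\log K$, so
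$$\sum_kw_{ik}^\circ\,\beta_t^\circ\big(\max_jA_{ij}-A_{ik}\big)\le\log K.$$
Since $\sum_k\varphi_{ik}=0$, it follows that $|\sum_k\varphi_{ik}A_{ik}|\le CR_s\log K$. The remaining terms of $\langle Z-Z^{(0)},\Psi\rangle$ are $O(R_s)$, because the initial $A_{ik}$ and $B_{ik}$ are $O(1)$. Also $\|\Psi\|_F\le C\sqrt d\,\Lambda$ and $\gamma\Lambda^2\le1$. Therefore
$$R_{s+1}\le\big(R_s^2+C\gamma\ell R_s+C\gamma^2\Lambda^2\big)^{1/2}+CKe_s\le R_s+C\gamma\ell+CKe_s.$$
Summing gives $R_{s+1}\le2+C\ell P^3\le\Lambda$. ∎

### C.3 Proof of Lemma 4

Assume $K\ge2$, as the case $K=1$ is trivial. For a mode $m$, write $I=|I_m|\ge2$ and $\theta=\gamma\pi_m/K$.

**Step 1: linearization.** For a pair $k,j$, let $D=(\langle b,z_k-z_j\rangle)_{b\in\mathcal B_m}$. Let $\Delta_s$ be the largest value of $\|D^{(s)}\|_\infty$ over all pairs. If $\Delta_s\le1$, expanding the softmax gives
$$\psi_{ik}-\psi_{ij}=\frac{v_t^\circ\beta_t^\circ}K(A_{ik}-A_{ij})+O\Big(\frac{\Delta_s^2}K\Big),$$
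and the same formula with $(\varphi,B)$ in place of $(\psi,A)$. So (7) becomes
$$D^{(s+1)}=(\mathrm{Id}+\theta H)D^{(s)}+O(\theta\Delta_s^2+e_s),\tag{13}$$
where $H_{b,y_i}=v_t^\circ\beta_t^\circ\Gamma(b,q_i)/I$ and $H_{b,q_i}=v_t^\circ\beta_t^\circ\Gamma(b,y_i)/I$. By (6), this deterministic $2I\times2I$ matrix has zero diagonal and all other entries in $[c/I,C/I]$.

Its Perron eigenvalue $\chi$ lies between its extreme row sums, hence in $[c,C]$. Let $\phi$ be its positive right eigenvector, normalized to have average entry $1$. The inequalities $\chi\phi_b\le2C$ and $(\chi+c/I)\phi_b\ge2c$ show that $\phi_b\asymp1$. The matrix
$$\Pi=(1+\theta\chi)^{-1}\operatorname{diag}(\phi)^{-1}(\mathrm{Id}+\theta H)\operatorname{diag}(\phi)$$
is stochastic, with all entries at least $c\theta/I$. It therefore contracts the oscillation of a vector by a factor $1-c\theta$. Let $\varpi$ be its stationary law and put $o_m=\sum_b(\varpi_b/\phi_b)\,b$. Then
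$$\big[(\mathrm{Id}+\theta H)^sD^{(0)}\big]_b=(1+\theta\chi)^s\phi_b\Big(\langle o_m,z_k^{(0)}-z_j^{(0)}\rangle+O\big((1-c\theta)^sa\sqrt\ell\big)\Big).\tag{14}$$

**Step 2: the assignment.** The vectors $o_m$ do not depend on the initialization. By Lemma 1(1), $\langle o_m,\mu_m\rangle\ge cd$, so $\|o_m\|\asymp\sqrt d$. Also $\langle o_m,o_{m'}\rangle=O(d\omega)$ for $m\ne m'$. The Gram matrix of the unit vectors $o_m/\|o_m\|$ is thus within $CM\omega$ of the identity in operator norm. Multiplying by its inverse square root gives orthonormal vectors $\tilde o_m$, each within $CM\omega$ of $o_m/\|o_m\|$. If Lemma 1(1) fails, set $\tilde o_m=\mu_m/\sqrt d$ instead. Define
$$\kappa(m)=\arg\max_k\langle\tilde o_m,z_k^{(0)}\rangle.$$

Given the data, these $MK$ inner products are independent $\mathcal N(0,a^2/d)$ variables. Hence $\kappa$ is uniform and independent of the data.

Except with probability $MK^2/P^2\le\delta/4$, any two of them with the same $m$ differ by at least $aP^{-2}/\sqrt d$. Except with probability $\delta/4$, replacing $\tilde o_m$ by $o_m/\|o_m\|$ changes each by at most $CM\omega a\sqrt{\ell/d}$. By (ii), we obtain
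$$\langle o_m,z_{\kappa(m)}^{(0)}-z_k^{(0)}\rangle\ge caP^{-2}\qquad(k\ne\kappa(m)).\tag{15}$$

**Step 3: agreement within a mode.** Let $s_m=\lceil C_2\log P/\theta\rceil$, with $C_2$ chosen so that $(1-c\theta)^{s_m}\le P^{-4}$. Then $s_m\le S_0/2$. For $s\le s_m$ we have $\|(\mathrm{Id}+\theta H)^s\|_{\infty\to\infty}\le P^{C_3}$, where $C_3$ does not depend on $C_0$ or $C_1$.

Initially $\Delta_0\le aP/2$. As long as $\Delta_s\le aP^{C_3+1}$, the solution of (13) differs from (14) by at most
$$CP^{C_3}\big(a^2P^{2C_3+2}\log P+aP^{17-C_1}\big)\le aP^{-3},$$
provided $C_1$ is large. By induction, the bound on $\Delta_s$ persists until $s_m$. Define
$$G_s=\min_{b\in\mathcal B_m,\ k\ne\kappa(m)}\langle b,z_{\kappa(m)}^{(s)}-z_k^{(s)}\rangle.$$
Equations (14) and (15) now give $G_{s_m}\ge aP^{-3}$.

**Step 4: the lead grows.** Suppose $G_s>0$ and write $j=\kappa(m)$. For every $i\in I_m$, the index $j$ maximizes both $A_{i\cdot}$ and $B_{i\cdot}$. In particular $w_{ij}^\circ\ge1/K$. For $k\ne j$, it follows that
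$$\psi_{ij}-\psi_{ik}\ge\frac cK\min\{G_s,1\},$$
$$\varphi_{ij}-\varphi_{ik}=v_t^\circ\beta_t^\circ\big[(w_{ij}^\circ-w_{ik}^\circ)(B_{ij}-\bar B_i)+w_{ik}^\circ(B_{ij}-B_{ik})\big]\ge0.$$
By (6), $\Gamma\ge0$, and for each $b$ we have $\Gamma(b,q_i)\ge c$ for all but at most one $i$. Thus (7) gives
$$G_{s+1}\ge G_s+c\theta\min\{G_s,1\}-Ce_s.$$

Put $\tilde G_s=G_s+C\sum_{s_m\le r<s}e_r$. The added term is at most $aP^{-3}/2$. By induction,
$$\tilde G_s\ge aP^{-3},\qquad G_s\ge\tilde G_s/2,\qquad\tilde G_{s+1}\ge\tilde G_s+\tfrac c2\theta\min\{\tilde G_s,1\}.$$
Since $P^3/a\le\sqrt d$, the sequence $\tilde G_s$ reaches $1$ within $C\ell/\theta\le S_0/4$ steps. At least $S_0/4$ steps remain, and they add $c\theta S_0\ge cC_0P^2\ge2P^2$. Hence $G_{S_0}\ge P^2$. ∎

### C.4 Proof of Lemma 5

**Step 1: the targets.** Let $C_4$ bound both the size and the Lipschitz constant of $\vartheta(\cdot)$ on $\mathcal V$, in the sup norm. Take $\|\vartheta\|_\infty\le C_4$, $\zeta_k=\zeta_k(\vartheta)$ and $i=(n,t)\in I_m$. Lemma 1 gives
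$$\frac{\langle y_i,\zeta_k\rangle}d=\mathbb 1\{\kappa(m)=k\}\frac{N_m+\rho^2-\sigma_t\vartheta_t/T}{n_k}+O(\omega),$$
$$\frac{\|\zeta_k\|^2}d=\sum_{\kappa(m')=k}\frac{N_{m'}^2}{n_k^2}+\frac{\rho^2+\|\vartheta\|_2^2/T^2}{n_k}+O(\omega).$$
The sum is at least $1/M$. If $k=\kappa(m)$, balance shows that the sum is at most $3N_m/(2n_k)$ and that $N_m/n_k\ge2/(3M)$. Using (i),
$$\|\zeta_k\|^2\ge\frac d{2M},\qquad\frac{F(y_i,\zeta_{\kappa(m)})}d\ge\frac{N_m/4-C/T}{n_{\kappa(m)}}-C\omega\ge\frac1{16M}.\tag{16}$$
If $N_m\ge4\rho^2$, the same computation gives
$$\frac{F(\mu_m,\zeta_{\kappa(m)})}d\ge\frac{N_m/4-\rho^2/2-C/T}{n_{\kappa(m)}}-C\omega\ge\frac cM.\tag{17}$$

**Step 2: the minimizer.** We have $(T/d)\partial_{v_t}L^\kappa=\mathsf A_t(v_t-\nu_t(z))$, where $\nu_t=\mathsf B_t/\mathsf A_t$ and
$$\mathsf A_t=\frac1{Nd}\sum_n\|y_{n,t}-z_{\kappa(Y_n)}\|^2,\qquad\mathsf B_t=\frac{\sigma_t}{Nd}\sum_n\langle u_{n,t},y_{n,t}-z_{\kappa(Y_n)}\rangle.$$
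Suppose each used $z_k$ is within distance $2$ of $p_k\zeta_k(\vartheta^k)$, with $p_k\in[0,1]$ and $\|\vartheta^k\|_\infty\le C_4$. Lemma 1 gives $\mathsf B_t=\sigma_t^2+O(\varsigma)$ and $\mathsf A_t=\sigma_t^2+U+O(\varsigma)$, where
$$U=\frac1{Nd}\sum_n\|x_n-p_{\kappa(Y_n)}\bar x_{\kappa(Y_n)}\|^2\le1+\rho^2+C\omega.$$
By (i) and (ii), $\varsigma$ is small. Consequently,
$$h_t\mathsf A_t\in[c,1],\qquad\nu_t(z)=v_t[U]+O(\varsigma)\in[\tfrac32v_-,\tfrac32].\tag{18}$$

By (8), minimizing over $z$ gives $z_k=\zeta_k(\vartheta(v))$. Compactness of $\mathcal V$ then gives a minimizer $(z^*,v^*)$. By (18), the unconstrained optimum $\nu(z^*)$ lies in $\mathcal V$. So $v^*=\nu(z^*)=v[\hat\rho_\kappa^2]+O(\varsigma)$.

**Step 3: the assignment persists.** Write $z_k^\circ=z_k^{(S_0)}$, so that $\|z_k^\circ\|\le1$. We show by induction that $v\in\mathcal V$ and
$$z_k=(1-p_k)z_k^\circ+p_k\zeta_k(\vartheta^k)+b_k,\qquad p_k\in[0,1],\quad\|\vartheta^k\|_\infty\le C_4,\quad\|b_k\|\le1/d,\tag{19}$$
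with $p_k=0$ and no $\zeta_k$ term for unused $k$. At time $S_0$ this follows from Lemma 3.

Under (19), for $\|y\|\le C\sqrt d$,
$$F(y,z_k)=\langle y,z_k^\circ\rangle+p_k\langle y,\zeta_k\rangle-\tfrac12p_k^2\|\zeta_k\|^2+O(1+p_k\sqrt d).\tag{20}$$
Take $y=y_i$ with $i\in I_m$. For $k=\kappa(m)$, (16) shows that (20) is at least $\langle y_i,z_k^\circ\rangle+p_kd/(32M)-C$. For any other $k$, it is at most
$$\langle y_i,z_k^\circ\rangle+Cp_k\sqrt{d\ell}-\frac{p_k^2d}{4M}+C\le\langle y_i,z_k^\circ\rangle+CM\ell.$$
By Lemma 4, $y_i$ therefore has margin $P^2/2+p_{\kappa(m)}d/(32M)$. By Lemma 2(a), the values and gradients of $L$ and $L^\kappa$ differ by at most
$$\epsilon_s=d^{-8}\exp\big(-c\min_{k\text{ used}}p_k\,d/M\big),$$
where derivatives in $v_t$ are multiplied by $T/d$.

For used $k$, set $\alpha_k=\eta Vn_k/N\in[c\eta\pi_{\min},1]$. For unused $k$, set $\alpha_k=0$. By (8), the next iterate has the form (19) with
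$$\begin{aligned}p_k&\leftarrow(1-\alpha_k)p_k+\alpha_k,&p_k\vartheta^k&\leftarrow(1-\alpha_k)p_k\vartheta^k+\alpha_k\vartheta(v),\\ b_k&\leftarrow(1-\alpha_k)b_k+O(\eta\epsilon_s),&v_t&\leftarrow(1-h_t\mathsf A_t)v_t+h_t\mathsf A_t\nu_t(z)+O(\epsilon_s).\end{aligned}\tag{21}$$
By (18), $v$ stays in $\mathcal V$. Once $\tau\ge C/\pi_{\min}$, every used prototype has $p_k\ge1/2$, and then $\epsilon_s\le d^{-8}e^{-c'd/M}$. Choosing the constant in the horizon below $c'$ gives
$$\|b_k\|\le Cd^{-8}\big(1/\pi_{\min}+\tau e^{-c'd/M}\big)\le1/d.$$
This closes the induction and bounds the unused prototypes.

When $N_{\min}\ge4\rho^2$ and all used $p_k\ge1/2$, (17) and (20) give $F(\mu_m,z_{\kappa(m)})\ge cd/M$. Every other prototype has $F(\mu_m,z_k)\le C\sqrt{d\ell}$. This proves the margin claim for $\mu_m$.

**Step 4: contraction.** For used $k$, write $z_k=\zeta_k(p_k\vartheta^k)+\mathsf o_k$, where $\mathsf o_k=(1-p_k)(z_k^\circ-\bar x_k)+b_k$. By (21), $\mathsf o_k\leftarrow(1-\alpha_k)\mathsf o_k+O(\eta\epsilon_s)$. Put
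$$\mathsf X=\max_k\|p_k\vartheta^k-\vartheta(v^*)\|_\infty,\qquad\mathsf O=\max_k\|\mathsf o_k\|/\sqrt d.$$
By Lemma 1, the vector $\zeta_k(p_k\vartheta^k)-z_k^*$ has inner product $O(d\,\mathsf X(1/(Tn_k)+\omega))$ with each $y_i$, each $u_i$, and each $\zeta_k(\vartheta)$ with $\|\vartheta\|_\infty\le C_4$. Substituting in $\mathsf A_t$ and $\mathsf B_t$ gives
$$\|\nu(z)-v^*\|_\infty\le C_5(\varsigma\mathsf X+\mathsf O).$$

Take $C_0$ large enough that $8C_4C_5\varsigma\le1$, and define
$$W=\max\big\{\|v-v^*\|_\infty,\ \mathsf X/(2C_4),\ 4C_5\mathsf O\big\}\le C.$$
Then $\|\nu(z)-v^*\|_\infty\le W/2$ and $\|\vartheta(v)-\vartheta(v^*)\|_\infty/(2C_4)\le W/2$.

By (21), after one step each individual term in the maximum is at most $(1-\alpha/2)W+C\alpha\epsilon_s/\pi_{\min}$. Here $\alpha$ is the relevant $\alpha_k$ or $h_t\mathsf A_t$, and it lies in $[c\eta\pi_{\min},1]$. Hence
$$W_{s+1}\le\max\big\{(1-c\eta\pi_{\min})W_s,\ C\epsilon_s/\pi_{\min}\big\}.$$
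For $\tau\ge C/\pi_{\min}$, the second entry is at most $e^{-\sqrt d}$. So $W_s\le Cr_s$ throughout the horizon. Finally, $\|z_k-z_k^*\|\le C\sqrt d\,W$ and $|L-L^\kappa(z^*,v^*)|\le CdW+\epsilon_s\le Cdr_s$. ∎

### C.5 Proof of Lemma 6

Write $y=\mu+\sigma\xi$ with $\xi$ standard Gaussian. Let $E_k$ be the set of $\xi$ for which $k$ maximizes $F(y,z_k)$. Shifting $\xi$ by $b_k=2\Delta z_k/(\sigma\|z_k\|^2)$ raises $F(y,z_k)$ by $2\Delta$ and every other value by at most $\Delta$. So the sets $E_k+b_k$ are disjoint, and each has the required margin.

We have $\|b_k\|\le C\Delta/a$. We may assume $3\|b_k\|\sqrt\ell\le1$, since the claim is otherwise trivial. Using $\Pr(\langle\xi,b_k\rangle>2\|b_k\|\sqrt\ell)\le e^{-2\ell}$,
$$\Pr(E_k+b_k)=\mathbb E\big[\mathbb 1_{E_k}e^{-\langle\xi,b_k\rangle-\|b_k\|^2/2}\big]\ge\big(1-3\|b_k\|\sqrt\ell\big)\big(\Pr(E_k)-e^{-2\ell}\big).$$
Summing over $k$ proves the claim. ∎

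### C.6 Proof of Lemma 7

We have
$$\|X_{s+1}\|^2\le(1-\alpha_s)\|X_s\|^2+2\alpha_s(1-\alpha_s)\langle X_s,\chi_s\rangle+C\alpha_s^2.$$
Put $\theta=c'/\bar\eta$ with $c'$ small. Hoeffding's lemma and convexity give
$$\mathbb E\big[e^{\theta\|X_{s+1}\|^2}\mid\text{past},\alpha_s\big]\le e^{(1-\alpha_s/2)\theta\|X_s\|^2+\alpha_s/2}\le\Big(1-\frac{\alpha_s}2\Big)e^{\theta\|X_s\|^2}+\frac{e\,\alpha_s}2.$$
So $U_s=\mathbb Ee^{\theta\|X_s\|^2}$ satisfies $U_0=1$ and $U_{s+1}\le(1-cp\eta_s)U_s+Cp\eta_s$. Thus $U_s$ is bounded by a constant, and Markov's inequality finishes the proof. ∎
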